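# Comparing Private Preference Profiles by Pareto-Favorability Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2021) orders preference profiles by the rankings that individuals give to Pareto efficient allocations, and finds the extremal profiles. We ask how hard it is to compare two given profiles when each individual receives one widget and has a strict preference over her own widget. The problem is PSPACE-complete. It stays so when widgets and individuals are equally numerous, every efficient allocation gives everyone one of her five favorite widgets, and the profiles differ only in that one individual exchanges her first and third choices. Allowing more widgets than individuals, we also classify every fixed, nontrivial way in which one individual can rearrange her list. The comparison is coNP-complete for a product of distinct adjacent transpositions, and PSPACE-complete otherwise.

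## 1 Introduction

When tastes change, conflict over scarce goods may grow or shrink. Gao (2021) proposes a way to say which has happened without weighing one person against another. A profile $P$ is weakly *more Pareto-favorable* than a profile $Q$, written $P\trianglerighteq Q$, if the Pareto frontier of $Q$ can be mapped onto that of $P$ so that nobody's ranking of her outcome gets worse.

In the assignment of indivisible widgets under private preferences, also known as house allocation, Gao finds the two ends of this order. Distinct favorites are best, and identical tastes are worst. Most profiles lie in between. This raises a question that, as far as we know, has not been asked: given two profiles, how does one tell whether they are ordered?

Specifically, we show that deciding $P\trianglerighteq Q$ is PSPACE-complete, even when one individual merely exchanges her first and third choices (Theorem 1). We then determine which changes by one individual are this hard (Theorem 2). Exchanging two neighboring choices gives a coNP-complete problem. So does every fixed nontrivial rearrangement that is a product of distinct adjacent transpositions. Every other fixed nontrivial rearrangement gives a PSPACE-complete problem. The hard instances for this classification use more widgets than individuals.

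We make three comments on these results and on earlier work.

First, the hardness results we know for efficient allocations under strict private preferences concern a single profile and are weaker. It is NP-complete to decide whether a given widget is assigned in some efficient allocation (Saban and Sethuraman, 2015; Asinowski, Keszegh and Miltzow, 2016). The probabilities of random serial dictatorship are #P-hard to compute (Aziz, Brandt and Brill, 2013). PSPACE-completeness has appeared where the question is by definition about a long sequence of moves, as with exchanges under dichotomous preferences (Ito et al., 2022) or dominance in CP-nets (Goldsmith et al., 2008). Gao's definition mentions no such sequence, and efficiency of an allocation can be checked in polynomial time.

Second, the results limit what a description of the order can look like. Unless NP = PSPACE, there is no criterion for $P\trianglerighteq Q$, or for its failure, that can be certified in polynomial time. On the positive side, the easier rearrangements have a simple criterion, which we give.

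Lastly, several of our tools are borrowed. The upper bound uses the parallel matching algorithm of Fenner, Gurjar and Thierauf (2016). The lower bound adapts four familiar ideas: succinctly described graphs (Papadimitriou and Yannakakis, 1986), reducing connectivity to matching (Chandra, Stockmeyer and Vishkin, 1984), paths with forbidden pairs (Gabow, Maheshwari and Osterweil, 1976), and multiplying paths by a chain of diamonds (Jerrum, Valiant and Vazirani, 1986). The new step is to realize them on a Pareto frontier. Every picking order yields an efficient allocation, so unwanted allocations cannot be forbidden and must all be accounted for.

Section 2 gives the small example on which the reduction is built. Section 3 treats the general comparison, Section 4 treats changes by one individual, and Section 5 concludes. Proofs are in the Appendix.

## 2 A Three-Individual Three-Widget Example

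Three individuals $z,w,e$ share three widgets $a,b,c$. Individual $w$ ranks them $a\succ b\succ c$. The profiles $P$ and $Q$ differ only in the preference of $z$:
$$P_z:\ b\succ c\succ a,\qquad Q_z:\ a\succ c\succ b .$$
Thus $z$ comes to share the favorite of $w$. Does this make the profile less favorable?

The answer depends on $e$. We write an allocation as the word formed by the widgets of $z,w,e$, followed by its ranking vector. Trying the six picking orders gives the following frontiers.

| Preference of $e$ | Efficient under $P$ | Efficient under $Q$ |
|---|---|---|
| $a\succ b\succ c$ | $cba$ (2,2,1), $cab$ (2,1,2), $bac$ (1,1,3), $bca$ (1,3,1) | $cba$ (2,2,1), $cab$ (2,1,2), $abc$ (1,2,3), $acb$ (1,3,2) |
| $a\succ c\succ b$ | $cba$ (2,2,1), $bac$ (1,1,2), $bca$ (1,3,1) | $cba$ (2,2,1), $abc$ (1,2,2), $cab$ (2,1,3), $bac$ (3,1,2) |

In the first row, pairing the allocations in the order listed shows that $P\trianglerighteq Q$. In the second row, $w$ never receives her last choice under $Q$. Nothing can then be mapped to $bca$, and the comparison fails.

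**Remark 1 (About the Role of $e$).** The allocation $bca$ has a counterpart under $Q$ only if $e$, having lost $a$, prefers $b$ to $c$. We will replace $e$ by a large group. When the group loses $a$, a chain of displacements runs through it, and the person at the end of the chain determines which row applies. There will be exponentially many versions of $bca$, and each will need its own chain ending in the first row.

## 3 Comparisons between Private Profiles

### 3.1 Setup and Definitions

There is a finite set $N$ of individuals and a finite set $M$ of widgets, with $\#M\ge\#N$. An allocation $x$ gives each individual $i$ a different widget $x_i$. A profile $P$ gives each individual a strict ranking of all widgets, and these lists are the input to every problem below. Let $R(P_i,x_i)$ be the position of $x_i$ on the list of $i$, and let $R(P,x)$ be the vector of these positions. Let $PE(P)$ be the set of Pareto efficient allocations.

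Individual $i$ *envies* $j$ if she prefers $x_j$ to $x_i$. The following three statements are equivalent (Abdulkadiroğlu and Sönmez, 1998; Abraham et al., 2004):

- $x$ is efficient;
- envy has no cycle, and nobody prefers an unassigned widget to her own;
- $x$ results from letting the individuals pick their best remaining widgets in some order.

If $x$ is efficient, any order that places each individual after all those she envies produces it.

**Definition 1 (Gao, 2021).** $P\trianglerighteq Q$ if there is an onto map $\psi:PE(Q)\to PE(P)$ with $R(P,\psi(y))\le R(Q,y)$ for all $y\in PE(Q)$. The profiles are *equivalent* if also $Q\trianglerighteq P$.

**Lemma 1 (Covering and Injection).** $P\trianglerighteq Q$ if and only if both of the following hold.

- **(C)** For every $y\in PE(Q)$, some allocation $x$ has $R(P,x)\le R(Q,y)$.
- **(I)** There is an injection $\iota:PE(P)\to PE(Q)$ with $R(P,x)\le R(Q,\iota(x))$ for all $x\in PE(P)$.

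Every allocation is weakly dominated by an efficient one. So in (C) we may let $y$ be arbitrary and take $x$ efficient. For a given $y$, finding $x$ is a bipartite matching problem between individuals and widgets. Deciding (C) is therefore in coNP.

### 3.2 Complexity of the Order

**Theorem 1 (PSPACE-Completeness).** Deciding whether $P\trianglerighteq Q$ is PSPACE-complete. It remains so under all of the following restrictions together:

- (a) $\#M=\#N$;
- (b) $Q$ arises from $P$ when one individual exchanges her first and third choices;
- (c) every allocation in $PE(P)$ or $PE(Q)$ gives everyone one of her five favorite widgets under that profile;
- (d) condition (C) holds, and $Q\trianglerighteq P$ fails.

By (d), it is equally hard to decide strict dominance, or to decide whether two profiles are comparable at all.

When $Q$ is the unanimous profile, Gao constructs $\psi$ by a short picking procedure. The next result says that nothing similar should be expected in general.

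**Corollary 1 (No Short Descriptions).**

- (a) Unless NP = PSPACE, neither $P\trianglerighteq Q$ nor its negation has certificates of polynomial length that can be checked in polynomial time.
- (b) Unless $\Sigma_3^p=\mathrm{PSPACE}$, no polynomial bounds the size of the smallest Boolean circuit computing a map $\psi$, over all pairs with $P\trianglerighteq Q$.

### 3.3 Mazes

We now describe the group that replaces $e$, and state the four lemmas behind Theorem 1.

**Definition 2 (Maze).** A *maze* is a sequence of at least two rooms. A *single room* has one widget and one resident. A *double room* has two widgets, called its $s$ and its $t$, and two residents, labeled 0 and 1.

Each resident has a *short list*. It consists of the widgets of her room, with $s$ before $t$, followed by her *exits*, which are widgets of later rooms. A resident of a double room has at most one exit. A resident of a single room has at most two. If she has two, they lie in different rooms, and the first lies in a single room.

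The first and last rooms are single. The widget of the first room is $a$, and the resident of the last room is $f$.

In a *rest state*, every resident holds a widget of her own room. We record it by the label of the holder of $t$ in each double room.

Now withdraw $a$, and give every other maze widget to a different resident who has it on her short list. Exactly one resident is left *out*, and she envies the holders of all widgets on her short list. Such an assignment is a *run* if envy among residents has no cycle. A run *succeeds* if $f$ is out, and *fails* otherwise.

A *route* is a sequence of residents $r_0,\dots,r_L$ of the following kind. The first room's resident is $r_0$. Each $r_i$ with $i<L$ holds one of her exits, which lies in the room of $r_{i+1}$. Finally, $r_L$ is out. The rooms of these residents are *visited*.

**Lemma 2 (Runs Follow Routes).** In any assignment as above, the residents who hold no widget of their own room form a route. The assignment is a run if and only if no resident holds her second exit while the room of her first exit is visited.

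**Lemma 3 (Mazes inside Markets).** Suppose that a maze is part of a market, and each resident's preference begins with her short list. Let $x$ be efficient. Suppose that in $x$ no resident holds a maze widget outside her short list, and no nonresident holds a maze widget other than $a$. Then the residents are in a run if a nonresident holds $a$, and in a rest state otherwise.

For a rest state $\omega$ and a run $\gamma$, write $\omega\le\gamma$ if every resident weakly prefers $\omega$. At rest, residents of single rooms have their first choice, and the others have their first or second. Hence
$$\omega\le\gamma\iff\text{every resident of a double room who holds its }s\text{ in }\gamma\text{ also holds it in }\omega.\tag{1}$$
In particular, every run lies above some rest state.

**Definition 3 (Ample Maze).** A maze is *ample* if its rest states $\omega$ can be assigned distinct successful runs $\gamma$ with $\omega\le\gamma$.

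By (1), the rest states below a run form a face of a cube. This suggests the following problem. For $u,v\in\{0,1\}^n$, define the face
$$D(u,v)=\{\xi\in\{0,1\}^n:\ \xi_i=u_i\text{ whenever }v_i=0\}.$$

**Lemma 4 (Assigning Points to Faces).** Given a Boolean circuit with inputs $(u,v)$, it is PSPACE-hard to decide whether the points $\xi\in\{0,1\}^n$ can be assigned distinct accepted pairs $(u,v)$ with $\xi\in D(u,v)$.

**Lemma 5 (Hardness of Ampleness).** Deciding whether a maze is ample is PSPACE-hard.

The idea is that a route chooses $(u,v)$ and then proves that the circuit accepts it. By Lemma 2, an inconsistent proof creates an envy cycle. A route can also cheat by taking a shortcut, and we cannot prevent this. Instead, we copy every rest state and every honest run $2^K$ times, while leaving fewer than $2^K$ cheating runs in total. These are too few to repair any violation of Hall's condition.

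## 4 Revisions by a Single Individual

### 4.1 A Classification

Let $\pi$ be a permutation of $\{1,\dots,\ell\}$, extended by the identity to larger integers. We say that $Q$ is the *$\pi$-revision* of $P$ by $z$ if $z$ moves the widget in position $i$ of her list to position $\pi(i)$, for every $i$, and all other lists stay the same. The widget in position $i$ is *promoted* if $\pi(i)<i$.

A *leap* of $\pi$ is a pair $j<k$ with $\pi(j)>k$ and $\pi(k)\ge k$. In words, one widget falls past the old position of another that is not promoted.

A permutation is *Boolean* if it is a product of distinct adjacent transpositions. Equivalently, it avoids the patterns 321 and 3412 (Tenner, 2007). This means that no three of its values appear in decreasing order, and no four appear in the relative order 3, 4, 1, 2.

**Lemma 6 (Leaps).** A permutation is Boolean if and only if it has no leap.

**Theorem 2 (Dichotomy for Revisions).** Fix a permutation $\pi$ of $\{1,\dots,\ell\}$ other than the identity. Given $P$ and $z$, with $\#M\ge\max(\ell,\#N)$, let $Q$ be the $\pi$-revision of $P$ by $z$. Deciding whether $P\trianglerighteq Q$ is

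- (a) coNP-complete if $\pi$ is Boolean;
- (b) PSPACE-complete otherwise.

### 4.2 Boolean Revisions

Part (a) rests on the fact that, without a leap, the injection in Lemma 1 comes for free.

**Lemma 7 (Covering Suffices).** Let $Q$ be the $\pi$-revision of $P$ by $z$, and suppose that (C) holds.

- (a) No allocation in $PE(P)$ gives $z$ a promoted widget.
- (b) If $\pi$ is Boolean, then $P\trianglerighteq Q$.

**Corollary 2 (Demotion and Equivalence).**

- (a) Let $Q$ arise from $P$ when $z$ moves one widget down her list. Then $P\trianglerighteq Q$ if and only if no allocation in $PE(P)$ gives her one of the widgets it passes.
- (b) Deciding whether two profiles are equivalent is coNP-complete.

**Remark 2 (About Local Transitions).** For unrestricted preferences, Gao describes descent to a minimal profile by local perturbations. With private preferences, descent by one individual at a time can stall. Let two individuals rank $a\succ b\succ c\succ d$ and two rank $b\succ a\succ c\succ d$. This profile is not minimal, by Gao's Theorem 2. Each individual receives each widget in some efficient allocation, and any change to her list promotes something. By Lemma 7(a), no such change gives a weakly less favorable profile.

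## 5 Conclusion

Under private preferences, the extremes of the Pareto-favorability order can be recognized at a glance, while the order itself is PSPACE-complete. The difficulty comes from counting. If we drop the requirement in (I) that different allocations have different counterparts, the comparison has the form "for all, there exists" and lies in $\Pi_2^p$.

We leave two questions open. One is whether the whole classification in Theorem 2 holds when $\#M=\#N$. The other is whether the order becomes tractable on domains such as single-peaked preferences.

## A Main Proofs

### A.1 Proof of Lemma 1

A map $\psi$ gives (C), and any right inverse of $\psi$ gives (I). Conversely, set $\psi=\iota^{-1}$ on the range of $\iota$. Elsewhere, let $\psi(y)$ be an efficient allocation supplied by (C). ∎

### A.2 Proof of Lemma 2

Consider any initial segment of the rooms. It has one more resident than it has widgets other than $a$, and no later resident lists those widgets. So exactly one of its residents holds no widget of the segment.

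For the first room, this resident is $r_0$. Suppose that $r_i$ holds an exit. By the count, nobody leaves any room strictly between her room and the room of that exit, and exactly one resident $r_{i+1}$ leaves the latter room. If instead $r_i$ is out, nobody leaves a later room. This gives the route.

Each $r_{i+1}$ envies $r_i$. Suppose that $r_i$ holds her second exit, and that her first exit lies in the room of $r_{i'}$. Then $i'\ge i+2$. That room is single, so $r_i$ envies $r_{i'-1}$, which closes a cycle.

Suppose that this never happens. List first the residents of unvisited rooms, with each holder of $s$ before her roommate. Then list the residents of visited rooms, room by room, with the member of the route last in each room. Everyone envies only people listed earlier, so there is no cycle. ∎

### A.3 Proof of Lemma 3

If a maze widget were unassigned, some resident of its room would hold nothing from that room and would prefer it. So all maze widgets are assigned.

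If a nonresident holds $a$, exactly one resident is out, and envy is acyclic by efficiency. Otherwise, recall that a room's widgets are listed only by its own residents and earlier ones. By induction along the rooms, each room's widgets are held by its own residents. ∎

### A.4 Proof of Lemma 4

Take a deterministic polynomial-space machine and an input. Equip the machine with a step counter and a unique rejecting configuration. We obtain a polynomial-time partial successor map on $\{0,1\}^d$ that has no cycles, together with distinct strings $\alpha$ and $\beta$. The string $\beta$ has no successor, and iteration from $\alpha$ ends at $\beta$ exactly when the machine rejects.

Form a bipartite graph with one *row* and one *column* for each string. The pair $(p,q)$ is an edge from row $p$ to column $q$ if $q=p$ or $q$ is the successor of $p$. Contracting the edges $(p,p)$ gives the successor graph, so our graph is a forest. Rows $\alpha$ and $\beta$ lie in the same tree exactly when the machine rejects.

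Let $n=2d$, and view points of $\{0,1\}^n$ as pairs $(p,q)$. Construct a polynomial-size circuit that accepts the following faces, each in the unique encoding with $u_i=0$ whenever $v_i=1$:

- $\{(p,q)\}$, for each pair that is not an edge;
- $\{p\}\times\{0,1\}^d$, for each $p\notin\{\alpha,\beta\}$;
- $\{0,1\}^d\times\{q\}$, for each $q$.

Points that are not edges can use their singletons. So the required assignment exists if and only if the edges can be assigned distinct endpoints, avoiding rows $\alpha$ and $\beta$.

In a tree with at most one forbidden vertex, this is possible: root the tree there, or anywhere if there is none, and give each edge its lower endpoint. In a tree with two forbidden vertices, there are more edges than available vertices. Hence the assignment exists exactly when the machine accepts. ∎

### A.5 Proof of Lemma 5

We reduce from Lemma 4, using a circuit of fan-in at most two. Take as *variables* the inputs $u_i,v_i$ and the values of the gates. Take as *constraints* that each gate is computed correctly and that the output is 1. Each constraint involves at most three variables. Call its satisfying assignments its *lines*.

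A pair $(u,v)$ is accepted exactly when it extends to values of all the variables that agree with one line of each constraint. The values and the lines are then unique.

**Construction.** A *plain room* is a single room with one exit. A *fork* is a single room whose two exits lead to two new single rooms. Branches *merge* by leading to the same widget. The maze consists of a plain first room, four consecutive stages, and the last room.

*Stage 1* is a row of $K$ double rooms, each entered only through its $s$. The exit of resident 0 leads on. Resident 1 has no exit.

*Stage 2* contains one *lane* for each value of each variable. A lane is a plain room followed by one *guard* for each line that contradicts this value. A guard is a single room. Its first exit is the room of that line in Stage 4, and its second exit leads on. The lanes are joined in series as follows.

- For each gate variable, a fork leads to its two lanes, which then merge.
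- For each $i\le n$, a fork leads to the two lanes of $v_i$. The lane $v_i=1$ leads to the $s$ of a new double room, and the lane $v_i=0$ leads to its $t$. Residents 0 and 1 of this room have exits to the lanes $u_i=0$ and $u_i=1$, respectively. These two lanes then merge.

*Stage 3* is a row of $K$ forks. Each leads to two plain rooms, which merge at once.

*Stage 4* treats the constraints one after another. For each, a binary tree of forks leads to one plain room per line, and these rooms merge.

Let $H$ be the number of residents in Stages 2 and 4. It does not depend on $K$. Set $K=2H$. The maze has polynomial size, and its rooms can be ordered so that exits point forward. Its rest states are the pairs $(\eta,\xi)\in\{0,1\}^K\times\{0,1\}^n$, recording the double rooms of Stages 1 and 2.

**Successful runs.** Every successful run crosses Stage 1 in the same way, since resident 0 must move on in each room. Call a route ending at $f$ *honest* if no guard's resident takes her first exit.

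An honest route consists of a value for every variable, one of $2^K$ ways through Stage 3, and a line for every constraint. It visits all double rooms, so it determines what everyone holds.

Forks never violate the condition of Lemma 2, because a route that takes one exit of a fork cannot later reach the other. Guards violate it exactly when a chosen line contradicts a chosen value. Hence each accepted pair $(u,v)$ yields exactly $2^K$ honest runs, and there are no other honest runs.

In such a run, no resident of Stage 1 holds the $s$ of her room. In the $i$th double room of Stage 2, neither resident holds $s$ if $v_i=1$, and resident $1-u_i$ holds it if $v_i=0$. By (1), the rest states below the run are exactly
$$\{0,1\}^K\times D(u,v).$$

Any other successful run jumps from Stage 2 to Stage 4, and so leaves Stage 3 at rest. It is determined by the holdings of the $H$ residents of Stages 2 and 4. Short lists have length at most three, so there are at most $3^H<2^K$ such runs.

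**Correctness.** Suppose that the points can be assigned distinct accepted pairs. Send $(\eta,\xi)$ to the honest run that uses the pair of $\xi$ and the way through Stage 3 indexed by $\eta$. This shows that the maze is ample.

Suppose that they cannot. By Hall's theorem, some set $S$ of points meets the faces of at most $\#S-1$ accepted pairs. The number of successful runs lying above some member of $\{0,1\}^K\times S$ is then at most
$$2^K(\#S-1)+3^H<2^K\,\#S .$$
So the maze is not ample. ∎

### A.6 Proof of Theorem 1

**Membership.** Condition (C) is in coNP. For (I), form the bipartite graph that joins $x\in PE(P)$ to $y\in PE(Q)$ when $R(P,x)\le R(Q,y)$. Reject if $\#PE(P)>\#PE(Q)$. Otherwise, equalize the sides by adding vertices adjacent to all of $PE(Q)$. Then (I) holds exactly when this graph has a perfect matching.

The number $\nu$ of vertices is at most exponential in the input length. By enumerating allocations, each entry of the adjacency matrix can be computed in polynomial space.

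Fenner, Gurjar and Thierauf (2016, Theorem 3.1) decide bipartite perfect matching by circuits of depth $O(\log^2\nu)$ and size $2^{O(\log^2\nu)}$. Local queries about these circuits can be answered in time polynomial in $\log\nu$. We evaluate the circuit depth first, recomputing gates and matrix entries as needed. This takes polynomial space.

**Construction for hardness.** Given a maze, add two widgets $b,c$ and the individuals $z,w$ of Section 2, with the top three choices given there. The short list of $f$ is followed by $b\succ c$. Every other short list is followed by $c\succ b$. Call these widgets *listed*, and complete all preferences arbitrarily, in the same way under $P$ and $Q$. Then (a) and (b) hold.

**Everyone receives a listed widget.** Fix a picking order under either profile. Suppose that someone finds all her listed widgets gone, and consider the first such moment. Call her and the holders of $b$ and $c$ *stranded*. These are three people.

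Let $\epsilon=1$ if $z$ or $w$ holds $a$, and $\epsilon=0$ otherwise. At most $2-\epsilon$ of $z,w$ are stranded.

Call a resident *displaced* if she is stranded or holds an exit. If a room has a displaced resident, all its widgets are taken. So the number of displaced residents of a room is at most the number of its widgets held by people from outside it. Summing over rooms, the number of displaced residents is at most $\epsilon$ plus the number who hold exits.

Thus at most $\epsilon$ residents are stranded, and at most two people in all. This is a contradiction, and (c) follows.

**The frontiers.** By Lemma 3, an efficient allocation consists of a rest state or a run, together with an assignment of $a,b,c$ to $z$, $w$ and one resident $e$. At rest, $e$ is the first resident and holds $a$. In a run, $e$ is the resident who is out.

Conversely, take any allocation of this form. All widgets are assigned and envy among residents is acyclic. So it is efficient exactly when no envy cycle passes through $z$ or $w$.

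Such a cycle can enter the set of residents only at $e$. At rest, $e$ envies nobody. In a run, a cycle can leave the residents in two ways. It can follow the route back to $r_0$, who envies the holder of $a$. Or it can leave directly, if $e$ prefers the other of $b,c$ to her own widget.

The residents therefore act exactly like the individual $e$ of Section 2. The first row of the table applies in a successful run, and the second row in a failed run. The two rows agree when $e$ holds $a$. The frontiers consist of the following combinations.

| Residents | Under $P$ | Under $Q$ |
|---|---|---|
| any rest state $\omega$ | $cba$, $bca$ | $cba$ |
| any successful run $\gamma$ | $cab$, $bac$ | $cab$, $abc$, $acb$ |
| any failed run $\delta$ | $bac$ | $abc$, $cab$, $bac$ |

**Comparison.** In each of the following pairs, the left allocation has a weakly better ranking vector under $P$ than the right one has under $Q$:
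$$(\omega,cba)\mapsto(\omega,cba),\quad(\gamma,cab)\mapsto(\gamma,cab),\quad(\gamma,bac)\mapsto(\gamma,abc),\quad(\delta,bac)\mapsto(\delta,abc).$$
This defines an injection on all of $PE(P)$ except the allocations $(\omega,bca)$. Its range contains no allocation $(\gamma,acb)$.

In $(\omega,bca)$, individual $w$ has her third choice. The only members of $PE(Q)$ in which she does no better are the allocations $(\gamma,acb)$. The two ranking vectors are ordered as required exactly when $\omega\le\gamma$. Hence (I) holds if and only if the maze is ample.

Condition (C) always holds. Each $(\gamma,acb)$ is covered by $(\omega,bca)$ for any $\omega\le\gamma$. The three allocations with a failed run $\delta$ are covered by $(\delta,bac)$. The rest appear in the display above.

Finally, $z$ and $w$ can both have their first choices under $P$, but not under $Q$. So $Q\trianglerighteq P$ fails, which completes (d). The theorem follows from Lemmas 1 and 5. ∎

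### A.7 Proof of Corollary 1

Part (a) holds because PSPACE is closed under complement.

For (b), suppose that a polynomial bound exists. Then $P\trianglerighteq Q$ exactly when there exists a circuit $\psi$ within that bound such that, for all allocations $x,y$, there exists an allocation $y'$ with these two properties:

- if $y\in PE(Q)$, then $\psi(y)\in PE(P)$ and $R(P,\psi(y))\le R(Q,y)$;
- if $x\in PE(P)$, then $y'\in PE(Q)$ and $\psi(y')=x$.

Both can be checked in polynomial time. This places a PSPACE-complete problem in $\Sigma_3^p$. ∎

### A.8 Proof of Lemma 6

We first record an observation.

> (∗) If no leap $(j,k)$ has $k\le i$, then $\pi$ sends at most one of $1,\dots,i$ beyond $i$. Hence it sends at most one later position into $\{1,\dots,i\}$.

Indeed, two positions at most $i$ that are both sent beyond $i$ form a leap.

Let $(j,k)$ be a leap. If $\pi(k)<\pi(j)$, then at most $k-2$ of the first $k$ positions have values less than $k$. So some later position has such a value, which gives the pattern 321. If $\pi(k)>\pi(j)$, then two later positions have values at most $k$. This gives 3412 or 321.

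Conversely, suppose that there is no leap. Let $i_1<i_2<i_3$ form the pattern 321. If $\pi(i_2)\ge i_2$, then $(i_1,i_2)$ is a leap. Otherwise $i_2$ and $i_3$ violate (∗) at $i_2-1$.

Let $i_1<i_2<i_3<i_4$ form the pattern 3412. If $\pi(i_1)>i_2$, then $(i_1,i_2)$ is a leap. Otherwise $i_3$ and $i_4$ violate (∗) at $i_2$. ∎

### A.9 Proof of Lemma 7

(a) If $x\in PE(P)$ gave $z$ a promoted widget, then $R(Q,x)\lneq R(P,x)$. Applying (C) to $x$ would give an allocation that Pareto dominates $x$ under $P$.

(b) For $x\in PE(P)$, choose $y\in PE(Q)$ with $R(Q,y)\le R(Q,x)$. We claim that $R(P,x)\le R(Q,y)$, and that $y$ agrees with $x$ outside $z$.

If $y_z=x_z$, then $y$ weakly dominates $x$ under $P$. So $y=x$, and the claim follows from (a).

Otherwise, use (C) to choose $x'\in PE(P)$ with $R(P,x')\le R(Q,y)$. Let $j=R(P_z,x_z)$ and $k=R(P_z,x'_z)$. Then
$$k\le R(Q_z,y_z)<R(Q_z,x_z)=\pi(j),$$
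and $\pi(k)\ge k$ by (a). Since there is no leap, $k\le j$. Everyone other than $z$ weakly prefers $x'$ to $y$, and $y$ to $x$. Thus $x'$ weakly dominates $x$ under $P$, so $x'=x$. The claim follows.

Two efficient allocations that agree outside $z$ are equal. So $x\mapsto y$ is injective, and (I) holds. ∎

### A.10 Proof of Theorem 2

In both reductions, the revised list of $z$ is $g_1,g_2,\dots$, so her original list is $g_{\pi(1)},g_{\pi(2)},\dots$. When we specify only the start of another individual's list, it is followed by a new *personal* widget, and then by all remaining widgets in any order. Under any picking order, nobody goes past her personal widget.

**(a)** Membership in coNP follows from Lemmas 1 and 7.

For hardness, we use the following NP-complete problem: given a market and a widget $b$, is $b$ assigned in some efficient allocation? See Saban and Sethuraman (2015) and Asinowski, Keszegh and Miltzow (2016, Theorem 10). Truncated lists can be completed with personal widgets.

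Let $j$ be the first position moved by $\pi$, so that $\pi(j)>j$. Add $z$ to the market, with $g_{\pi(j)}=b$ and the other widgets among $g_1,\dots,g_\ell$ new. For each $i<j$, add an individual whose list starts with $g_i$ alone. The old individuals rank all new widgets last.

Suppose that no efficient allocation of the old market assigns $b$. Under any picking order and either profile, the old individuals choose as they would alone. The $j$th choice of $z$ is then always available to her, and her first $j-1$ choices are the same in both profiles. So each order gives the same ranking vector under $P$ and $Q$, and the profiles are equivalent.

Suppose instead that some order of the old individuals assigns $b$. Let them pick in this order, then the added individuals, with $z$ last. Under $P$, her rank exceeds $j$. Giving her $g_j$ yields rank $j$ under $Q$ and changes nothing for the others. Condition (C) would now give a Pareto improvement on an efficient allocation of $P$. So $P\trianglerighteq Q$ fails.

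**(b)** Membership follows from Theorem 1. For hardness, we reduce from ampleness.

Choose a leap $(j,k)$ with $k$ minimal, and put $h=k-1$ and $b=g_{\pi(j)}$. Applying (∗) at $h$ and at $j$ gives
$$\pi(i)\le h\ \text{ for all } i\le h \text{ with } i\ne j,\qquad \pi(i)\le j\ \text{ for all } i<j .$$
Let $m=\max_{i<j}\pi(i)$, with $m=0$ if $j=1$. Then $j-1\le m\le j\le h$. Call $g_1,\dots,g_m$ the *block*.

Take a maze. If $m<h$, let $g_h$ be its widget $a$. All the other widgets among $g_1,\dots,g_\ell$ are new. Besides $z$, the market contains:

- $m$ *queuers*, who list $g_1,\dots,g_m$, followed by $a$ if $m=h$;
- for each $i$ with $m<i<h$, an *owner*, who lists $g_i$;
- an individual $w$, who lists $g_{m+1},\dots,g_h,b$;
- the residents, with their short lists, that of $f$ being followed by $b$.

Nobody but $z$ lists $g_k$ or $g_{\pi(k)}$. So her rank in an efficient allocation is at most $k$, and she never receives $b$ under $Q$. Lemma 3 applies to every efficient allocation.

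Every efficient allocation assigns all of $g_1,\dots,g_h$, since otherwise a queuer, an owner or the first resident could improve. In particular, the queuers hold the whole block unless $z$ holds a block widget.

**Step 1: (C) holds.** Let $y\in PE(Q)$ give $z$ the widget $g_i$. We modify $y$ so that her rank under $P$ is at most $i$ and nobody else is worse off.

If $i=k$, give her $g_{\pi(k)}$.

If $i\le m$, then one of her first $\min(i,j-1)$ original choices is some $g_{i'}$ with $i\le i'\le m$. This follows by counting when $i<j$, and from the definition of $m$ when $i=j$. Give it to her, and move the queuers holding $g_{i+1},\dots,g_{i'}$ up one place.

If $m<i\le h$, then $i\ge j$, and we give her $b$. If $w$ held $b$, give $g_i$ to $w$. If $f$ held $b$, the residents were in a run, so $a=g_h$ was held by $z$ or $w$. In the latter case $i<h$, and we move $w$ up to $g_i$. Now $a$ is free, and we return the residents to a rest state below their run.

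**Step 2: under $P$, the rank of $z$ is less than $j$, equal to $j$, or equal to $k$.** Consider her turn in a picking order. The queuers take the block in order. So if any block widget remains, $g_m$ does. She then takes one of her first $j-1$ choices, all of which lie in the block.

Otherwise, all queuers have picked. She takes $b$, of rank $j$, if it remains. If it is gone, it went to $w$ or $f$. The latter is possible only if a nonresident took $a$ earlier, and this must have been $w$. In both cases $g_{m+1},\dots,g_h$ are gone. So her first $h$ choices are all gone, and her rank is $k$.

**Step 3: a partial injection.** Only $w$ and $f$ can envy the holder of $b$, and nobody envies the holder of $g_{\pi(k)}$. So each $x\in PE(P)$ falls under one of four cases.

*(i) The rank of $z$ is $i<j$.* By Step 1 and Lemma 7(a), $\pi(i)\ge i$. Give her $g_i$, and move the queuers holding $g_i,\dots,g_{\pi(i)-1}$ down one place. Her rank under $Q$ is again $i$. The same widgets are assigned, holders of the block envy only holders of earlier block widgets, and envy among the others is unchanged. So the result lies in $PE(Q)$.

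*(ii) The rank of $z$ is at least $j$, and nobody envies her.* Take a picking order that produces $x$ with $z$ last, and use it under $Q$. The others keep their widgets, and nobody envies $z$. Her new rank is at least $m+1\ge j$. If her old rank was $k$, the others hold $g_1,\dots,g_h$, so her new rank is also $k$.

*(iii) Individual $z$ holds $b$, and $f$ envies her.* The residents are in a successful run. The queuers hold the block, so $w$ holds $a$ and $m<h$. Let $z$ and $w$ exchange widgets. Then $z$ has rank $h\ge j$ under $Q$, and $w$ is worse off and envies her. The result lies in $PE(Q)$, since it arises when the queuers pick first, then the owners, $z$, $w$ and the residents.

*(iv) Individual $z$ holds $b$, and $w$ envies her.* Then $w$ holds her personal widget, the owners hold their first choices, the queuers hold the block in some order $\tau$, and the residents are in a rest state $\omega$. Every pair $(\tau,\omega)$ occurs: let $z$ and then $w$ pick last.

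In cases (i)–(iii), every rank weakly worsens. Each of the three maps is injective. For (ii), this is because an efficient allocation is determined by what the individuals other than $z$ hold. The three ranges are disjoint, as one sees from the rank of $z$ and from whether she is envied.

**Step 4: the remaining allocations.** Let $y\in PE(Q)$ have a ranking vector weakly worse than that of an allocation in case (iv). Then $w$ holds her personal widget. So $b$ is assigned, necessarily to $f$. The residents are therefore in a successful run $\gamma$, and $a$ is held by a nonresident other than $w$.

If $m<h$, this is $z$, and the queuers hold the block in some order $\tau'$. If $m=h$, it is a queuer. Then $z$ holds a block widget of rank at least $j=h$, and the queuers hold $g_1,\dots,g_{h-1},a$ in some order $\tau'$.

In both cases $z$ holds $g_h$, and $y$ is determined by $(\tau',\gamma)$. Every such pair occurs in $PE(Q)$: let $g_1,\dots,g_h$ and $a$ be picked in order, then let the residents pick, and $w$ last.

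None of these allocations is used in Step 3. In each of them, $z$ has rank at least $j$, she is envied by $w$ or by a queuer, and $w$ does not hold $b$.

Finally, the ranking vector of $(\tau,\omega)$ is weakly better than that of $(\tau',\gamma)$ exactly when $\tau=\tau'$ and $\omega\le\gamma$. To see that $\tau=\tau'$ is necessary, compare the holders of $g_1,g_2,\dots$ in turn.

So the matching problem left over from Step 3 consists of $m!$ disjoint copies of the one in Definition 3. Condition (I) holds if and only if the maze is ample, and Lemmas 1 and 5 complete the proof. ∎

### A.11 Proof of Corollary 2

(a) The revision is Boolean, and the promoted widgets are those that are passed. Each rises by exactly one position. Necessity follows from Lemma 7(a).

For sufficiency, Lemma 7(b) shows that it is enough to check (C). If $y_z$ is not promoted, then $R(P,y)\le R(Q,y)$. If it is promoted, take $x\in PE(P)$ with $R(P,x)\le R(P,y)$. By assumption $x_z\ne y_z$, so
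$$R(P_z,x_z)\le R(P_z,y_z)-1=R(Q_z,y_z).$$
Hence $R(P,x)\le R(Q,y)$.

(b) Equivalence implies (C) in both directions. Conversely, if (C) holds in both directions, the two profiles have the same minimal ranking vectors. A ranking vector determines its allocation, so this gives a bijection between the frontiers that preserves all ranks. Hence equivalence is in coNP. The reduction for Theorem 2(a) produces profiles that are either equivalent or fail $P\trianglerighteq Q$, which proves hardness. ∎
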